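# A SHORT PROOF OF THE REGRET BOUND FOR H-LIKELIHOOD RANDOM EFFECT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ReUCBHL is an upper confidence bound algorithm for random effect bandits in which each arm has its own noise variance. Its main guarantee bounds the regret at the realized random effects, with leading constant $4\sqrt2$. We give a short, self-contained proof with explicit remainder terms. The only probabilistic inputs are the variance and the moment generating function of a standard normal variable. No confidence event, maximal inequality or case analysis of the gaps is needed. The argument also avoids two invalid steps in the original proof. A two-armed example shows that the remainder must depend on the instance, as ours does.

## 1 INTRODUCTION

When many treatments or products are compared, their mean outcomes often lie near a common baseline, and some are measured more precisely than others. It is then natural to shrink each sample mean toward the baseline, and to shrink the noisy ones most.

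In a stochastic multi-armed bandit (SMAB), such estimates can be combined with the upper confidence bound (UCB) rule of Auer et al. (2002). Zhu & Kveton (2022) did this under a random effect model and bounded the Bayes regret. Anonymous (n.d.), called the source paper below, introduced the ReUCBHL algorithm for arm-dependent noise. Its main result, Theorem 1, bounds the regret when the random effects are held at their realized values.

Two things make this bound delicate. First, the number of pulls of an arm is random. The confidence level of ReUCBHL is only $1/t$ in round $t$, so a union bound over the possible numbers of pulls gives nothing. Second, shrinkage can bias the optimal arm downward, and the bias persists while that arm is not pulled.

In this study, one estimate handles both difficulties. We bound the expected amount by which the optimal index falls short of its mean. After $s$ pulls this amount carries a factor $s^{-1/2}$, which makes a plain sum over $s$ sufficient. The pulled arms then need only the Cauchy–Schwarz inequality. The entire proof is in Appendix A.

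## 2 Formulation of Bandit Model

There are $K$ arms and $n\ge2$ rounds. The $j$th pull of arm $k\in[K]$ returns

$$r_{k,j}=\mu_k+e_{k,j}\quad\text{with}\quad\mu_k=\mu_0+\delta_k,\tag{1}$$

where the noises $e_{k,j}\sim\mathcal N(0,\sigma_k^2)$ are independent. The random effects $\delta_k$ are modeled as $\mathcal N(0,\sigma_0^2)$. We condition on their realized values, so from now on they are arbitrary real numbers. All variances are positive.

As in the analysis of the source paper (its Appendix B), the parameter $\theta=(\mu_0,\sigma_0^2,\sigma_1^2,\dots,\sigma_K^2)$ is given and the tuning parameter is $a=2$. Neither that analysis nor ours treats plug-in estimates of $\theta$.

## 3 Random effect SMAB with arm-dependent noise

### 3.1 H-likelihood

Let $\bar r_{k,s}$ be the mean of the first $s$ rewards of arm $k$, and put $\lambda_k=\sigma_k^2/\sigma_0^2$. At a candidate value $u$ of $\delta_k$, these rewards contribute

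$$-\frac{1}{2\sigma_k^2}\sum_{j=1}^s(r_{k,j}-\mu_0-u)^2-\frac{u^2}{2\sigma_0^2}$$

to the h-likelihood (Lee & Nelder, 1996), up to a constant. Maximizing over $u$ gives the estimate of $\mu_k$ and its standard deviation:

$$\hat\mu_{k,s}=\frac{s\bar r_{k,s}+\lambda_k\mu_0}{s+\lambda_k},\qquad \tau_{k,s}=\frac{\sigma_k\sqrt s}{s+\lambda_k}.$$

### 3.2 ReUCBHL Algorithm

Let $n_{k,t}$ count the pulls of arm $k$ before round $t$. The algorithm spends its first $K$ rounds on one pull of each arm. In each later round it pulls an arm $A_t$ that maximizes

$$U_{k,t}=\hat\mu_{k,s}+\tau_{k,s}\sqrt{2\log t},\qquad s=n_{k,t},\tag{2}$$

with ties broken in any way. For an optimal arm $A^*$, the regret is

$$R_n=E\sum_{t=1}^n(\mu_{A^*}-\mu_{A_t}).$$

Write $x^+=\max\{x,0\}$ and

$$V=\sum_{k=1}^K\sigma_k^2,\qquad \delta_{\max}=\max_k|\delta_k|,\qquad \Delta_{\max}=\max_k(\mu_{A^*}-\mu_k),\qquad b=\frac{\sigma_{A^*}\,\delta_{A^*}^+}{\sigma_0^2}.$$

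The number $b$ is the downward bias of the optimal arm after one pull, measured in standard deviations $\tau_{A^*,1}$.

**Theorem 1.** *Under the SMAB (1), for every realization of the random effects and every $n\ge2$, ReUCBHL satisfies*

$$R_n\le 5.62\sqrt{Vn\log n}+\frac32\,\delta_{\max}\frac{V}{\sigma_0^2}\log n+\Delta_{\max}\max\{K,e^{8b^2}\}.\tag{3}$$

*In particular, with $C=4\sqrt2$,*

$$R_n\le C\sqrt{\log n}\,\frac{\sqrt V}{\sigma_0}\sqrt{\sigma_0^2n+V}+O\Big(\delta_{\max}\frac{V}{\sigma_0^2}\log n\Big)+O\big(K\sqrt{\log n}\big).\tag{4}$$

Bound (4) is Theorem 1 of the source paper, which leaves the implied constants unspecified. It follows from (3) term by term. We have $5.62<4\sqrt2$, the first implied constant is $3/2$, and the second is at most $\Delta_{\max}e^{8b^2}/\sqrt{\log 2}$.

The original proof also assumes rewards in $[0,1]$, which we do not need. If the means lie in $[0,1]$, then $\Delta_{\max}\le1$ and $b\le(1+|\mu_0|)\max_k\sigma_k/\sigma_0^2$, so the second constant depends on the given $\theta$ alone. Section 3.4 shows that (4) is false if both constants are required to be absolute.

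The source paper defines $\delta_{\max}$ with absolute values in its proof and without them in its statement. Either reading is covered: by (3), the first term of (4) alone bounds $R_n$ for all large $n$ on each instance.

### 3.3 Related Works

- **ReUCBHL** (Anonymous, n.d.): The original proof builds a simultaneous confidence event, splits the regret on it, and sums radii, biases and failure probabilities. Two steps are invalid. A fixed-sample Gaussian tail bound is applied at the random count $n_{k,t}$. Also, the bias of the optimal arm is summed over its pulls, although it is incurred in every round. We retain the standard sums of radii and biases for the pulled arms.
- **Bayes regret** (Russo & Van Roy, 2014; Zhu & Kveton, 2022; Saha & Kveton, 2023): Our decomposition (7) is the standard one from this literature, as is the pairing of Cauchy–Schwarz with a harmonic sum. Those analyses average over the prior and do not give (4).
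- **MOSS** (Audibert & Bubeck, 2009): Bounding the expected shortfall of the optimal index is familiar from analyses of this algorithm, where it is done by peeling and a maximal inequality. See Lattimore & Szepesvári (2020, Chapter 9) and Garivier et al. (2018).
- **UCL** (Srivastava et al., 2015): This is the closest fixed-instance analysis of a shrinkage index that we know. It gives gap-dependent bounds for a common noise variance, with larger confidence multipliers than in (2). A cost exponential in the squared error of the prior already appears there.
- **Unified proofs of optimism** (Krishnamurthy, 2025): These short proofs start from a suitable high-probability concentration inequality. For the index (2), that step is the difficulty.

Compared with the original proof, ours drops the confidence event, the split on it, the failure probabilities and the boundedness assumption. The step specific to our argument is inequality (8), which absorbs the bias and allows a plain sum in place of peeling.

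### 3.4 A two-armed example

The term $e^{8b^2}$ in (3) is unavoidable, apart from the constant in the exponent. This fact is not used in the proof of Theorem 1.

**Proposition 2.** *Let $K=2$, $\mu_0=0$, $\sigma_0=1$, $\sigma_1=\sigma\ge3$, $\sigma_2=1/6$ and $(\delta_1,\delta_2)=(d,d/2)$ with $d\ge1$, so that $b=\sigma d$. Then*

$$R_n\ge d(n-1)/8\qquad\text{whenever }2\le n\le e^{b^2/200}.$$

Take $n=\lfloor e^{b^2/200}\rfloor$ and let $b\to\infty$. With absolute implied constants, the right side of (4) would be at most $\sqrt n$ times a polynomial in $b$. This is $o(n)$, contradicting Proposition 2. With $d=1$, the contradiction occurs even for means in $[0,1]$.

## 4 Conclusion

The regret bound of ReUCBHL follows from an exponential moment for the optimal arm and a second moment for the pulled arms. The resulting inequality is explicit, holds for every horizon $n\ge2$, and keeps the stated leading constant. It also isolates the price of shrinking a noisy optimal arm, which is constant in $n$ and can be exponential in $b^2$.

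## References

Anonymous. Random effect bandits using h-likelihood procedure. Manuscript under double-blind review, n.d.

Jean-Yves Audibert and Sébastien Bubeck. Minimax policies for adversarial and stochastic bandits. In *Conference on Learning Theory*, 2009.

Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Aurélien Garivier, Hédi Hadiji, Pierre Ménard, and Gilles Stoltz. KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *arXiv:1805.05071*, 2018.

Vikram Krishnamurthy. Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem. *arXiv:2512.18409*, 2025.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Youngjo Lee and John A. Nelder. Hierarchical generalized linear models. *Journal of the Royal Statistical Society, Series B*, 58(4):619–656, 1996.

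Daniel Russo and Benjamin Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4):1221–1243, 2014.

Aadirupa Saha and Branislav Kveton. Only pay for what is uncertain: Variance-adaptive Thompson sampling. *arXiv:2303.09033*, 2023.

Vaibhav Srivastava, Paul Reverdy, and Naomi Ehrich Leonard. Correlated multiarmed bandit problem: Bayesian algorithms and regret analysis. *arXiv:1507.01160*, 2015.

Rong Zhu and Branislav Kveton. Random effect bandits. In *Proceedings of the 25th International Conference on Artificial Intelligence and Statistics*, pp. 3091–3107. PMLR, 2022.

## APPENDIX A

**Proof of Theorem 1.**

Write $*$ for $A^*$, and put $\ell_t=\sqrt{2\log t}$ and $t_0=\max\{K,e^{8b^2}\}$. Regard all rewards $r_{k,j}$ as drawn in advance. For each fixed $s\ge1$, the variable $Z_{k,s}=\sqrt s\,(\bar r_{k,s}-\mu_k)/\sigma_k$ is then standard normal. By (2),

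$$U_{k,t}-\mu_k=\frac{\sigma_k\sqrt s\,(Z_{k,s}+\ell_t)-\lambda_k\delta_k}{s+\lambda_k}\qquad\text{when }n_{k,t}=s.\tag{5}$$

We use the elementary sums

$$\sum_{s=1}^m\frac1{\sqrt s}\le2\sqrt m,\qquad \sum_{s=1}^{m-1}\frac1s\le\frac32\log m=\frac34\ell_m^2.\tag{6}$$

The second follows by telescoping $1/s\le\frac32\log(1+1/s)$.

Each round costs at most $\Delta_{\max}$, and $U_{*,t}\le U_{A_t,t}$ for $t>t_0$. Hence

$$R_n\le\Delta_{\max}t_0+\sum_{t_0<t\le n}E(\mu_*-U_{*,t})+E\sum_{t_0<t\le n}(U_{A_t,t}-\mu_{A_t}).\tag{7}$$

*The optimal arm.* Fix $t>t_0$. Then $b\le\ell_t/4$, so $e^{b\ell_t}\le\sqrt t$. For $1\le s<t$, Bernoulli's inequality gives

$$e^{b\ell_t/\sqrt s}\le(\sqrt t\,)^{1/\sqrt s}\le1+\sqrt{t/s}\le2\sqrt{t/s}.\tag{8}$$

Apply (5) with $\lambda_*\delta_*\le\sigma_*b$, and bound the term at the random count $n_{*,t}$ by the sum over all its possible values:

$$\mu_*-U_{*,t}\le\sum_{s=1}^{t-1}\frac{\sigma_*}{\sqrt s}\Big(\frac b{\sqrt s}-Z_{*,s}-\ell_t\Big)^+.$$

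We have $x^+\le e^{\ell_tx}/(e\ell_t)$ for all real $x$, and $Ee^{-\ell_t(Z_{*,s}+\ell_t)}=e^{-\ell_t^2/2}=1/t$. Together with (8) and (6), these give

$$E(\mu_*-U_{*,t})\le\sum_{s=1}^{t-1}\frac{\sigma_*}{\sqrt s}\,\frac{e^{b\ell_t/\sqrt s}}{e\ell_t\,t}\le\frac{2\sigma_*}{e\ell_t\sqrt t}\sum_{s=1}^{t-1}\frac1s\le\frac{3\sigma_*\ell_t}{2e\sqrt t}.$$

Since $\sigma_*\le\sqrt V$ and $\ell_t\le\ell_n$, the first sum in (7) is at most $(3/e)\,\ell_n\sqrt{Vn}$.

*The pulled arms.* Let $T_k$ be the total number of pulls of arm $k$, so that $\sum_kT_k=n$. No pair $(A_t,n_{A_t,t})$ occurs twice. By (5), the second sum in (7) is therefore at most

$$\sum_{k=1}^K\sum_{s=1}^{T_k-1}\Big(\frac{\sigma_k\ell_n}{\sqrt s}+\frac{\sigma_k|Z_{k,s}|}{\sqrt s}+\frac{\lambda_k\delta_{\max}}s\Big)\le2\ell_n\sqrt{Vn}+\Big(n\sum_{k=1}^K\sum_{s=1}^{n-1}\frac{\sigma_k^2Z_{k,s}^2}s\Big)^{1/2}+\frac32\,\delta_{\max}\frac V{\sigma_0^2}\log n.$$

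Here we used (6) and two applications of Cauchy–Schwarz. One gives $\sum_k\sigma_k\sqrt{T_k}\le\sqrt{Vn}$, and the other bounds the middle terms, of which there are at most $n$. No random count remains on the right. By Jensen's inequality, $EZ_{k,s}^2=1$ and (6), the middle term on the right has expectation at most $(\sqrt3/2)\,\ell_n\sqrt{Vn}$.

Substituting in (7),

$$R_n\le\Big(\frac3e+2+\frac{\sqrt3}2\Big)\sqrt{2Vn\log n}+\frac32\,\delta_{\max}\frac V{\sigma_0^2}\log n+\Delta_{\max}t_0.$$

Since $(3/e+2+\sqrt3/2)\sqrt2<5.62$, this proves (3), and hence (4). ∎

## APPENDIX B

**Proof of Proposition 2.**

Let $F$ be the event that $r_{1,1}\le d$ and that $\bar r_{2,s}\ge d/4$ for all $s\ge1$. The Gaussian tail bound gives

$$\Pr(\bar r_{2,s}<d/4)\le e^{-9sd^2/8}\le3^{-s}.$$

The two arms are independent, so $\Pr(F)\ge\frac12\big(1-\sum_{s\ge1}3^{-s}\big)=\frac14$.

Suppose that $F$ occurs and $2<t\le n$. Since $\lambda_2=1/36$,

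$$U_{2,t}\ge\frac{36}{37}\cdot\frac d4>\frac d5.$$

Also $\sqrt{2\log t}\le b/10=\sigma d/10$. As long as arm 1 has been pulled only once, $\sigma\ge3$ gives

$$U_{1,t}=\frac{r_{1,1}+\sigma\sqrt{2\log t}}{1+\sigma^2}\le d\,\frac{1+\sigma^2/10}{1+\sigma^2}\le\frac d5.$$

By induction on $t$, arm 1 is pulled exactly once in the first $n$ rounds. Each of the other $n-1$ rounds costs $d/2$, so $R_n\ge\frac14\cdot\frac d2\,(n-1)$. ∎
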